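# EXACT HELLY NUMBERS FOR SEMI-INFINITE LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-infinite linear complementarity problem asks for a common solution of a family of linear complementarity problems, called scenarios. For every symmetric cone in $\mathbb R^n$, we determine the least number $h$ such that a finite family, with arbitrary matrices, is solvable whenever any $h$ of its scenarios have a common solution. This number is $2n+1$ for the second-order cone and $\max\{n(n+3)/2,\ 2^{n-1}+n\}$ for the nonnegative orthant. For every other symmetric cone, up to linear isomorphism, no such number exists. Over the second-order cone, $2n+1$ members of a finite family even determine its whole solution set. For the two cones with finite $h$, the solvability criterion extends to infinite families under the semi-infinite $R_0$ condition, and subfamilies of size $h$ determine the distance to the solution set without that condition. We also obtain the sharp Helly number $2^n+n$ for finite systems mixing convex constraints with linear complementarity constraints.

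*Mathematics Subject Classification.* 90C33, 90C34, 52A35.

*Key words and phrases.* Semi-infinite complementarity problem, solvability, Helly number, symmetric cone, weak error bounds.

## 1. Introduction.

Let $K\subseteq\mathbb R^n$ be a symmetric cone, that is, a closed self-dual convex cone whose linear automorphisms act transitively on its interior. The semi-infinite linear complementarity problem (SILCP) over $K$ seeks a vector $x$ with
$$x\in K,\qquad F(x,w)\in K,\qquad x^TF(x,w)=0\qquad\text{for all }w\in\Omega,\tag{1.1}$$
where $F(x,w)=M(w)x+q(w)$. We call each $w$ a *scenario* and write $S(w)$ for its solution set. We put $S(\Omega')=K\cap\bigcap_{w\in\Omega'}S(w)$ and $S^*=S(\Omega)$. For $K=\mathbb R^n_+$, stochastic and robust complementarity models [4, 8, 15] are relaxations of (1.1).

Zhou, Xiu and Chen [17] studied (1.1) over $\mathbb R^n_+$ and asked when $S^*$ is nonempty. By their Theorem 2.1, if one matrix $M(w)$ is an $R_0$-matrix and all are column sufficient, then it is enough that any $n+1$ scenarios have a common solution. Column sufficiency makes each $S(w)$ convex [5], so Helly's theorem applies. For general matrices $S(w)$ can be disconnected, and over a nonpolyhedral cone it can be curved.

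In this paper we find what replaces $n+1$ when the matrices are unrestricted. Define the *Helly number* $h(K)$ as the least $h$ such that, for every problem (1.1) with $\Omega$ finite and $S^*=\emptyset$, some $\Omega'\subseteq\Omega$ with $|\Omega'|\le h$ has $S(\Omega')=\emptyset$. Writing $\mathcal L^n$ for the second-order cone and $\cong$ for linear isomorphism, we prove
$$h(K)=\begin{cases}2n+1,&K\cong\mathcal L^n,\ n\ge2,\\[2pt] \max\{n(n+3)/2,\ 2^{n-1}+n\},&K\cong\mathbb R^n_+,\\[2pt] \infty,&\text{for every other symmetric cone.}\end{cases}\tag{1.2}$$
Thus dropping convexity costs less than a factor of two over the second-order cone. Over the orthant the cost is exponential, with values $2,5,9,14,21,38,71,\dots$. There is no bound at all over $\mathcal L^3\times\mathbb R_+$ or over the $3\times3$ positive semidefinite matrices.

The closest earlier results concern either inequalities or equations. Doignon, Bell and Scarf [7, 3, 14] found the Helly number $2^n$ for convex constraints on $\mathbb Z^n$. See [11, 2] for mixed integer spaces and [1] for a survey. There the nonconvex ground set is fixed, whereas in (1.1) the scenarios themselves create it. Motzkin [12] and Deza and Frankl [6] treated polynomial equations by counting dimensions. Polyanskii [13] found the Helly number $\lfloor3n/2\rfloor$ for common eigenvectors, a problem related to our second-order cone case but without constant terms or sign conditions. For the orthant, applying Helly's theorem to each possible support of $x$ gives only the bound $(n+2)2^{n-1}$.

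Our proofs borrow the use of witness points and Radon's theorem from this literature, the dimension count from [12, 6], and the splitting of a point set along a hyperplane from interpolation theory [10].

Section 2 treats the second-order cone. Section 3 proves a Helly theorem for mixed convex and complementarity constraints, and Section 4 uses its method for the orthant. Section 5 completes (1.2) and passes to infinite $\Omega$ and to error bounds. Section 6 concludes.

Throughout, $e_i$ is the $i$-th unit vector, a *flat* is an affine subspace, and $\operatorname{dist}(x,\emptyset)=\infty$. Linear independence and rank of affine functions are taken in the vector space of affine functions, which includes the constants. In a system of constraints, a *witness* of one constraint is a point that violates it and satisfies all the others. Witnesses of different constraints are distinct.

## 2. The second-order cone.

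Let $n\ge2$, $K=\mathcal L^n=\{x: x_1\ge\|(x_2,\dots,x_n)\|\}$ and $J=\operatorname{diag}(1,-1,\dots,-1)$. Put $G=JF(\cdot,w)$. By the equality case of the Cauchy–Schwarz inequality, a point $x\in K$ belongs to $S(w)$ exactly when
$$\begin{cases}G(x)\in K,&\text{if }x=0,\\ G(x)=\lambda x\text{ for some }\lambda\ge0,&\text{if }x\in\partial K\setminus\{0\},\\ G(x)=0,&\text{if }x\in\operatorname{int}K.\end{cases}\tag{2.1}$$

**Theorem 2.1.** *Consider (1.1) with $K=\mathcal L^n$ and $\Omega$ finite. Then $S^*=S(\Omega')$ for some $\Omega'\subseteq\Omega$ with $|\Omega'|\le2n+1$.*

*Proof.* Take $\Omega'$ minimal with $S(\Omega')=S^*$. For each $w\in\Omega'$ choose a witness $u\in S(\Omega'\setminus\{w\})\setminus S(w)$, and write $G_u=JF(\cdot,w)$. Let $X$ be the set of nonzero witnesses. We may assume $X\ne\emptyset$. For $Z\subseteq X$ define the vector space
$$\Lambda(Z)=\{\lambda\in\mathbb R^Z:\ \text{some affine map }G\text{ has }G(z)=\lambda(z)z\text{ for all }z\in Z\}.$$
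It contains the constant functions.

*Step 1. The set $Y=\{u\in X: G_u(u)\in\mathbb Ru\}$ is affinely independent.*

Otherwise, let $Z\subseteq Y$ be a minimal affinely dependent set. Then $|Z|\ge3$, and its affine dependence $(\alpha_z)$ is unique up to scaling and has no zero entry. Every $\lambda\in\Lambda(Z)$ satisfies $\sum_z\alpha_z\lambda(z)z=0$. Thus $\Lambda(Z)$ embeds in the space of linear dependences of $Z$. That space has dimension two if $0\in\operatorname{aff}Z$, and one otherwise. Hence $\Lambda(Z)$ is spanned by $1$ and one function $\xi$, which is constant unless $0\in\operatorname{aff}Z$.

For $u\in Z$, the map $G_u$ defines an element $\lambda_u\in\Lambda(Z)$. By (2.1):

- for $z\ne u$ we have $\lambda_u(z)\ge0$, with equality if $z\in\operatorname{int}K$;
- we have $\lambda_u(u)\ne0$, and $\lambda_u(u)<0$ if $u\in\partial K$.

So a boundary point of $K$ in $Z$ is the unique maximizer or the unique minimizer of $\xi$ on $Z$. There are at most two such points. If $Z$ contained two interior points $u,u'$, then $\lambda_u$ would show that $\xi(u)\ne\xi(u')$. For a third point $v$, the function $\lambda_v$ would vanish at $u$ and $u'$, hence identically, which is impossible.

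Therefore $Z$ consists of one interior point and two boundary points, and these are collinear. As $\xi$ is not constant, their line passes through $0$. But a ray of $K$ cannot contain both an interior point and a nonzero boundary point. This proves the claim.

*Step 2. We have $|X|\le\Phi(X)$, where*
$$\Phi(Z)=2(\dim\operatorname{aff}Z+1)-\dim\Lambda(Z),\qquad\Phi(\emptyset)=0.$$

Add the points of $X$ one at a time, beginning with those of $Y$. Suppose $u$ is added to the current set $Z$. If $u\notin\operatorname{aff}Z$, then $\Lambda(Z\cup\{u\})=\Lambda(Z)\times\mathbb R$, and $\Phi$ increases by one.

If $u\in\operatorname{aff}Z$, then $u\notin Y$ by Step 1. The value of an affine map at $u$ is determined by its values on $Z$, and $u\ne0$. So the restriction $\Lambda(Z\cup\{u\})\to\Lambda(Z)$ is injective. Its image misses the element defined by $G_u$, because $G_u(u)\notin\mathbb Ru$. Again $\Phi$ increases by at least one.

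*Step 3.* Since $\dim\Lambda(X)\ge1$, we obtain $|X|\le2n+1$. It remains to show $|X|\le2n$ when $0$ is also a witness. This is clear if $\operatorname{aff}X\ne\mathbb R^n$. Otherwise, the element of $\Lambda(X)$ defined by $G_0$ is not constant, since $G_0(x)\equiv\lambda x$ would contradict $G_0(0)\notin K$. Then $\dim\Lambda(X)\ge2$ and $\Phi(X)\le2n$. $\square$

The bound is attained even when $S^*$ is empty.

**Example 2.2.** Put $a=(e_1+e_2)/2$ and $b=(e_1-e_2)/2$, and write $x=sa+tb+\sum_{i\ge3}x_ie_i$. Consider the following $2n+1$ maps $G=JF$, where $\gamma\in\{3,4\}$ and $3\le i\le n$.

| Map $G(x)$ | Witness |
|---|---|
| $x$ | $e_1$ |
| $(s+(\gamma-1)t-\gamma)\,b$ | $(7-\gamma)a$ |
| $(t+(\gamma-1)s-\gamma)\,a$ | $(7-\gamma)b$ |
| $\pm x_i(e_1\pm e_i)$ | $e_1\mp e_i$ |

By (2.1), each listed point solves all scenarios except its own. A common solution has $x_i=0$ for $i\ge3$ by the last row, and $st=0$ by the first. The second row excludes $x=0$, and for $s>0=t$ it demands both $s=3$ and $s=4$. The case $t>0=s$ is symmetric. Hence $S^*=\emptyset$, and $h(\mathcal L^n)=2n+1$.

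## 3. Convex and complementarity constraints.

In this section $V\subseteq\mathbb R^n$ denotes the common zero set of finitely many products $fg$ of two affine functions.

**Definition 3.1.** A finite set $X\subseteq V$ is *thin* (in $V$) if $X\cap L$ is affinely independent for every flat $L\subseteq V$.

Subsets of thin sets are thin. Witnesses of convex constraints give examples.

**Lemma 3.2.** *Let $C,C_1,\dots,C_b$ be convex sets whose intersection misses $V$, and let $u_j\in V\cap C\cap\bigcap_{k\ne j}C_k$ for each $j$. Then $\{u_1,\dots,u_b\}$ is thin.*

*Proof.* Suppose the points in some flat $L\subseteq V$ are affinely dependent. By Radon's theorem, two disjoint subsets of them have a point $v$ in both convex hulls. For each $j$, one of these subsets omits $u_j$, so $v\in C_j$. Also $v\in L\cap C$, a contradiction. $\square$

For a finite set $X$, let $\rho_k(X)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $k$, with $\rho_k=0$ for $k<0$. Put
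$$D_k(X)=|X|-\rho_k(X),\qquad T_k(d)=\sum_{j>k}\binom dj .$$
For every affine function $f$ we have the classical splitting inequality (cf. [10])
$$D_k(X)\le D_k(X\cap\{f=0\})+D_{k-1}(X\cap\{f\ne0\}).\tag{3.1}$$
Indeed, the kernel of restriction from $X$ to $X\cap\{f=0\}$ contains the products of $f$ with polynomials of degree at most $k-1$. On $X$ these form a space of dimension $\rho_{k-1}(X\cap\{f\ne0\})$.

**Lemma 3.3.** *If a thin set $X$ lies in a flat $L$ of dimension $d$, then $D_k(X)\le T_k(d)$ for every integer $k$. In particular, $|X|\le2^d$.*

*Proof.* We use induction on $d$, and may assume $X\ne\emptyset$. If $L\subseteq V$, which includes the case $d=0$, then $X$ is affinely independent. So $D_k(X)=0$ for $k\ge1$, $D_0(X)\le d\le2^d-1$, and $|X|\le d+1\le2^d$.

Otherwise some defining product $fg$ does not vanish identically on $L$. The two sets on the right of (3.1) lie in the proper subflats $L\cap\{f=0\}$ and $L\cap\{g=0\}$. As $T_k$ is nondecreasing,
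$$D_k(X)\le T_k(d-1)+T_{k-1}(d-1)=T_k(d).\qquad\square$$

**Theorem 3.4.** *Consider finitely many subsets of $\mathbb R^n$, each defined by a convex constraint and finitely many equations $f(x)g(x)=0$ with $f,g$ affine. If they have no common point, then some subfamily of at most $2^n+n$ has no common point. The bound is sharp for every $n$.*

*Proof.* From all the convex constraints and equations, extract a minimal inconsistent system and choose witnesses. Let it contain $N_1$ equations, with common zero set $V$. The witnesses of the convex constraints form a thin set $X$ by Lemma 3.2. The $N_1$ products vanish on $X$, and their own witnesses show that they are linearly independent. Hence $N_1\le\binom{n+2}2-\rho_2(X)$, and
$$N_1+|X|\le\binom{n+2}2+T_2(n)=2^n+n.$$

For sharpness, associate with a $0$–$1$ vector $v$ the affine function
$$d_v(x)=\sum_{v_i=0}x_i+\sum_{v_i=1}(1-x_i).\tag{3.2}$$
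The $n$ equations $x_i(1-x_i)=0$ and the $2^n$ inequalities $d_v(x)\ge1/2$ are inconsistent. They have the witnesses $e_i/2$ and $v$. $\square$

We shall also need to know that a thin set of nearly maximal size resembles a cube.

**Lemma 3.5.** *Let $Y$ be a thin set in a flat $L$ of dimension $d$, with $|Y|=2^d-\delta$ and $\delta\le\max\{0,d-2\}$. Let $\phi_j^0,\phi_j^1$ $(1\le j\le r)$ be affine functions that are nonnegative on $Y$ and satisfy $\phi_j^0\phi_j^1=0$ on $Y$. Suppose any two of these $2r$ functions are linearly independent on $L$. Then $\phi_1^{\tau_1},\dots,\phi_r^{\tau_r}$ are linearly independent on $L$ for every $\tau\in\{0,1\}^r$.*

*Proof.* We use induction on $r$. Let $r\ge1$, so that $d\ge1$. Put $L_j^a=L\cap\{\phi_j^a=0\}$ and $Y_j^a=Y\cap L_j^a$. By Lemma 3.3, $|Y_j^a|=2^{d-1}-\delta_j^a$ with $\delta_j^a\ge0$. Moreover,
$$\delta=\delta_j^0+\delta_j^1+|Y_j^0\cap Y_j^1|.\tag{3.3}$$
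Since $\delta<2^{d-2}$, Lemma 3.3 shows that $Y$ affinely spans $L$, and that each $L_j^a$ is a hyperplane of $L$ spanned by $Y_j^a$.

Any three of the functions are independent on $L$. A relation among them would have three nonzero coefficients. These cannot have one sign, since the functions would then vanish on $Y$. So one function is a positive combination of the other two. Those two then vanish on its hyperplane, contrary to pairwise independence. Consequently, on each $L_j^a$ the functions of the other $r-1$ pairs remain pairwise independent.

Fix $\tau$. If $\delta_j^{\tau_j}\le\max\{0,d-3\}$ for some $j$, the induction hypothesis on $L_j^{\tau_j}$ gives the result. Otherwise $\delta_j^{\tau_j}=\delta$ for all $j$. By (3.3), $Y_j^{1-\tau_j}$ then has $2^{d-1}$ points and is disjoint from $Y_j^{\tau_j}$.

By induction on $L_j^{1-\tau_j}$, each choice of one function from every other pair has at most $2^{d-r}$ common zeros in $Y_j^{1-\tau_j}$. The $2^{r-1}$ choices cover this set, so each has at least one. Hence some point of $Y$ has $\phi_j^{\tau_j}>0$ and $\phi_l^{\tau_l}=0$ for all $l\ne j$. As this holds for every $j$, independence follows. $\square$

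## 4. The nonnegative orthant.

Put $m=n-1$ and $H=\{x\in\mathbb R^n:x_n=0\}$. We first show that a nearly maximal system of inequalities on $H$ leaves very few complementary points outside $H$.

**Lemma 4.1.** *Let $C\subseteq\mathbb R^n_+$ be convex, let $f_1,\dots,f_m$ be affine, and put*
$$\Sigma=\{x\in C: f_i(x)\ge0,\ x_if_i(x)=0,\ i=1,\dots,m\}.$$
*Let $\mathcal B$ be a finite set of affine functions, minimal subject to the inequalities $g\ge0$ $(g\in\mathcal B)$ having no solution in $\Sigma\cap H$. Then $|\mathcal B|=2^m-\delta$ with $\delta\ge0$. If $\delta\le m-3$, then*
$$P=\{p\in\Sigma: p_n>0,\ g(p)=0\text{ for all }g\in\mathcal B\}$$
*has at most $\max\{1,\delta\}$ points.*

*Proof.* Let $V=\{x\in H:x_if_i(x)=0,\ i\le m\}$. Choose witnesses in $\Sigma\cap H$ for the inequalities. They form a set $X$ that is thin in $V$, so $\delta\ge0$ by Lemma 3.3. Since $V\cap\operatorname{conv}X\subseteq\Sigma\cap H$,
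$$\text{at every point of }V\cap\operatorname{conv}X\text{ some }g\in\mathcal B\text{ is negative.}\tag{4.1}$$
Now assume $\delta\le m-3$, so that $|X|>\frac34 2^m$.

*Step 1. Patterns.* Let $R$ contain one index from each proportionality class of nonzero products $x_if_i|_H$. Put $r=|R|$ and $(\phi_j^0,\phi_j^1)=(x_j,f_j)$ for $j\in R$.

These $2r$ functions are pairwise independent on $H$. If the factors of one product were proportional, $X$ would lie in a hyperplane of $H$. If two products shared a factor, their other factors would be independent, and $X$ would be covered by a hyperplane and a flat of codimension two in $H$. In both cases Lemma 3.3 would give $|X|\le\frac342^m$.

For a *pattern* $\tau\in\{0,1\}^R$, let $L_\tau=\{x\in H:\phi_j^{\tau_j}(x)=0,\ j\in R\}$. These flats have union $V$. By Lemma 3.5, each is empty or has dimension $m-r$. Thinness gives $|X|\le2^r(m-r+1)$, whence $r\ge m-1$.

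Assign each point of $X$ to one pattern whose flat contains it. A pattern receives at most $2^{m-r}$ points. Call it *full* if it receives that many, and *deficient* otherwise. There are at most $\delta$ deficient patterns. A full pattern $\tau$ receives all of $X\cap L_\tau$, and these points affinely span $L_\tau$.

*Step 2. Two points of $P$ force deficient patterns.* For distinct $p,p'\in P$, define a linear functional on affine functions by
$$y(\phi)=\phi(p')/p'_n-\phi(p)/p_n.$$
It is nonzero. As $y(x_n)=0$, it depends only on $\phi|_H$. It vanishes on $\mathcal B$, and complementarity at $p$ and $p'$ gives
$$y(\phi_j^0)\,y(\phi_j^1)\le0\qquad(j\in R).\tag{4.2}$$
Let $\tau^j$ denote $\tau$ with its $j$-th entry changed. We claim:

$(*)$ *If $y(\phi_j^{\tau_j})\ge0$ for all $j$, then $\tau$ is deficient, or $\tau^j$ is deficient for some $j$ with $y(\phi_j^{\tau_j})>0$.*

Suppose all these patterns are full. For each $j$ with $y(\phi_j^{\tau_j})>0$, take a point $u_j$ assigned to $\tau^j$. It lies outside $L_\tau$, so $\phi_j^{\tau_j}(u_j)>0$, while $\phi_l^{\tau_l}(u_j)=0$ for $l\ne j$. Write $\hat u$ for evaluation at $u$. For suitable $\gamma_j>0$, the functional $y-\sum\gamma_j\hat u_j$ annihilates every $\phi_l^{\tau_l}$. It is therefore a linear combination of evaluations at points of $X\cap L_\tau$.

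Separating signs, we get $y=v^+-v^-$, where $v^+$ and $v^-$ are nonnegative combinations of evaluations at disjoint subsets of $X$, and $v^-$ involves only points of $L_\tau$. Each $g\in\mathcal B$ is negative at just one point of $X$, and $y(g)=0$. Hence $v^+(g)=v^-(g)\ge0$.

If $v^-\ne0$, it is a positive multiple of evaluation at a point of $L_\tau\cap\operatorname{conv}X$, contrary to (4.1). If $v^-=0$, then $y$ is a positive multiple of evaluation at a point of $\operatorname{conv}X$. All $\phi_j^a$ are nonnegative there, so by (4.2) this point lies in $V$. This again contradicts (4.1), and $(*)$ is proved.

*Step 3. Counting.* Suppose $|P|>\max\{1,\delta\}$. For $p\in P$ choose a pattern $\sigma(p)$ all of whose functions vanish at $p$. For any other $p'\in P$, it satisfies the hypothesis of $(*)$. So some deficient pattern $\kappa(p)$ differs from $\sigma(p)$ in at most one entry. We take $\kappa(p)=\sigma(p)$ whenever $\sigma(p)$ is deficient.

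By the pigeonhole principle, $\kappa(p)=\kappa(p')$ for some $p\ne p'$. Fix these points and their functional $y$. Exchange labels within pairs so that $\kappa(p)=0$, and identify patterns with subsets of $R$. Each of $\sigma=\sigma(p)$ and $\sigma'=\sigma(p')$ is now either empty or a singleton that is a full pattern. For $j\in A:=R\setminus(\sigma\cup\sigma')$ we have $y(\phi_j^0)=0$. Put
$$A_1=\{j\in A:y(\phi_j^1)\ge0\},\qquad A_2=A\setminus A_1.$$
For $B\subseteq A_1$, apply $(*)$ to $\sigma\cup B$. It gives a deficient pattern $\eta$ such that either $\eta\cap A=B$, or $\eta=\sigma\cup(B\setminus\{j\})$ for some $j\in B$.

Let $\mathcal T$ consist of the nonempty subsets of $A_1$ of the form $\eta\cap A$ with $\eta$ deficient. If $\sigma$ is a singleton, it is not deficient, so every singleton of $A_1$ belongs to $\mathcal T$. If $\sigma=\emptyset$ and exactly $a$ singletons are missing from $\mathcal T$, then all pairs formed from these belong to $\mathcal T$. Then $|\mathcal T|\ge|A_1|-a+\binom a2\ge|A_1|-1$. In both cases
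$$|\mathcal T|\ge|A_1|+|\sigma|-1.$$
The same argument applies to $-y$, $\sigma'$ and $A_2$. Counting also the deficient pattern $\emptyset$, we obtain
$$\delta\ge|A|+|\sigma|+|\sigma'|-1\ge r-1\ge m-2,$$
a contradiction. $\square$

**Theorem 4.2.** *Consider (1.1) with $K=\mathbb R^n_+$ and $\Omega$ finite. Let $C\subseteq\mathbb R^n$ be convex. If $C\cap S^*=\emptyset$, then $C\cap S(\Omega')=\emptyset$ for some $\Omega'\subseteq\Omega$ with*
$$|\Omega'|\le\max\{n(n+3)/2,\ 2^{n-1}+n\}.$$

*Proof.* Replace $C$ by $C\cap\mathbb R^n_+$. For an index $i$ and an affine function $f$, the *condition* $(i,f)$ is
$$f(x)\ge0,\qquad x_if(x)=0.$$
Each scenario consists of $n$ conditions. From all these, extract a minimal system with no solution in $C$, and choose witnesses in $C$. It suffices to bound the number $N$ of its conditions. Let $\mathcal F_i$ be the set of functions occurring with index $i$. None of them is zero.

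Say that $(i,f)$ has *type I* if $x_if$ is nonzero at its witness, and *type II* otherwise. In the latter case $f<0$ and $x_i=0$ at the witness. Let $X$ be the set of type II witnesses. By Lemma 3.2 it is thin in the common zero set of all the products $x_if$. No three of its points are collinear, because each is strictly separated from the rest by an affine function.

Let $\mu$ be the dimension of the span of the type II products. These vanish at all witnesses, so the type I products are independent modulo their span. All products vanish on $X$. Hence $(N-|X|)+\mu\le\binom{n+2}2-\rho_2(X)$, that is,
$$N\le\binom{n+2}2+D_2(X)-\mu.\tag{4.3}$$
If $X=\emptyset$, the $N$ products are independent and have no constant term, so $N\le n(n+3)/2$. Assume $X\ne\emptyset$, so that $\mu\ge1$. Let $\mathcal G_i\subseteq\mathcal F_i$ consist of the functions of the type II conditions.

*Case 1. Every $\mathcal G_i$ has rank at most two.*

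No member of $\mathcal G_i$ is a nonnegative combination of the others. A minimal dependent subset of $\mathcal G_i$ has two or three members, so its relation has coefficients of one sign. Its members therefore vanish on $X$ outside their two or three witnesses. Let $f$ be one of them, with witness $u$. Choose an affine $\ell$ that vanishes at the other one or two witnesses but not at $u$. On $X$, the product $f\ell$ is nonzero only at $u$. Thus deleting $u$ does not change $D_2$.

Repeating this, we obtain $X_0\subseteq X$ with $D_2(X_0)=D_2(X)$, whose remaining functions of index $i$ form a basis of a space $U_i$. In particular $|X_0|=\sum_i\dim U_i\le2n$.

We claim that $\mu\ge|X_0|/2$. Let $U_i'$ and $U_i''$ be the restrictions of $U_i$ to $\{x_1=\dots=x_{i-1}=0\}$ and $\{x_{i+1}=\dots=x_n=0\}$. Restriction to the first subspace annihilates $\sum_{j<i}x_jU_j$ and maps $x_iU_i$ onto $x_iU_i'$. Hence $\mu\ge\sum\dim U_i'$, and likewise $\mu\ge\sum\dim U_i''$. An affine function vanishing on both subspaces is zero, so $\dim U_i\le\dim U_i'+\dim U_i''$. The claim follows.

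Among at most five points with no three collinear, any one is the only nonzero of some product of two affine functions. So $D_2(X_0)\le\max\{0,|X_0|-5\}$, and (4.3) gives
$$N\le\binom{n+2}2+\max\{-1,\,n-5\}.$$
This equals $n(n+3)/2$ for $n\le4$, and is at most $2^{n-1}+n$ for $n\ge5$.

In the remaining cases we may renumber so that $\mathcal G_n$ has rank at least three. Then $\mu\ge3$ and $n\ge2$. For $n=2$, (4.3) and $T_2(2)=0$ finish the proof, so let $n\ge3$.

*Case 2. For some $i\le m$, two functions $f,f'\in\mathcal F_i$ have nonzero restrictions to $H$ that are not positive multiples of each other.*

All functions in $\mathcal G_n$ vanish on $X\setminus H$, so this set lies in a flat of dimension $n-3$. By (3.1) and Lemma 3.3,
$$D_2(X)\le D_2(X\cap H)+T_1(n-3).$$
If $f,f'$ are independent on $H$, the points of $X\cap H$ with $x_i\ne0$ also lie in a flat of dimension $n-3$. Splitting along $x_i=0$ gives
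$$D_2(X\cap H)\le T_2(n-2)+T_1(n-3).$$
If instead $f,f'$ are negative multiples on $H$, then $f$ vanishes at all but at most two points of $X\cap H$. Splitting along $f=0$ gives $D_2(X\cap H)\le T_2(n-2)$. In either event, (4.3) yields
$$N\le\binom{n+2}2+T_2(n-2)+2T_1(n-3)-3=2^{n-1}+n.$$

*Case 3. For each $i\le m$, all nonzero restrictions to $H$ of members of $\mathcal F_i$ are positive multiples of each other.*

Rescale so that, for each $i$, these restrictions coincide. Among the corresponding functions let $f_i$ have the least coefficient of $x_n$. If there are none, put $f_i=0$. Every other member of $\mathcal F_i$ is $f_i+bx_n$ with $b>0$, or $bx_n$ with $b\ne0$.

Define $\Sigma$ as in Lemma 4.1. Points of $\Sigma\cap H$ satisfy all conditions of index at most $m$, so $\mathcal F_n$ contains a set $\mathcal B$ as in that lemma. The witnesses of the members of $\mathcal G_n$ lie in $\Sigma\cap H$, which forces $\mathcal G_n\subseteq\mathcal B$.

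Write $|\mathcal B|=2^m-\delta$. Let $k$ count the *extra* conditions, meaning those other than the $(i,f_i)$ and the $(n,g)$ with $g\in\mathcal B$. Then $N\le m+2^m-\delta+k$. Suppose $N>2^{n-1}+n$. Then
$$k\ge\delta+2.\tag{4.4}$$

A witness of an extra condition lies in $\Sigma$ and satisfies $(n,g)$ for every $g\in\mathcal B$. It therefore lies outside $H$ and belongs to $P$. No extra condition is $(i,bx_n)$ with $b<0$, since the witness of a second extra condition would violate it.

Hence, on $\Sigma\setminus H$, each extra condition is equivalent to one affine equation. This is $x_i=0$ for a condition of index $i\le m$, and $g=0$ for $(n,g)$. Evaluation at the extra witnesses shows that these $k$ affine functions are independent modulo the span of $\mathcal B$. Thus $k+3\le n+1$, and (4.4) gives $\delta\le m-3$. Lemma 4.1 now yields $k\le\max\{1,\delta\}$, contrary to (4.4). $\square$

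Each condition $(i,f)$ is itself a scenario, namely $F(x)=f(x)e_i$. The next two examples therefore show that Theorem 4.2 is sharp for every $n$, already with $C=\mathbb R^n$.

**Example 4.3.** Take the conditions $(i,x_j)$ for $i<j$, and $(i,f_{i,\gamma})$ for all $i$ and $\gamma\in\{3,4\}$, where
$$f_{i,\gamma}(x)=x_i+(\gamma-1)\sum_{j\ne i}x_j-\gamma.$$
A common solution would have exactly one nonzero coordinate, equal to both $3$ and $4$. The point $e_i+e_j$ is a witness for $(i,x_j)$, and $(7-\gamma)e_i$ is one for $(i,f_{i,\gamma})$. All $\binom n2+2n=n(n+3)/2$ conditions are needed.

**Example 4.4.** For $v\in\{0,1\}^m$, with $|v|$ ones and with $d_v$ as in (3.2), put
$$g_v(x)=d_v(x_1,\dots,x_m)-\tfrac12-\left(|v|-\tfrac12\right)x_n.$$
Take the conditions $(i,1-x_i)$ for $i\le m$, all $(n,g_v)$, and $(n,1)$. The first and last groups force $x=(v,0)$ for some $v$, and there $g_v<0$. The three groups have the witnesses $e_i/2$, $(v,0)$ and $e_n$. All $2^{n-1}+n$ conditions are needed.

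Exponentially many scenarios can be needed even when each one is solved by forward substitution. In particular, the number $n+1$ in [17] does not carry over from column sufficient to row sufficient matrices.

**Example 4.5.** Let $n\ge3$, $d=n-2$, $\eta=2^{-d}$ and $\Omega=[0,1]$. Define linear functions by $y_0=x_1$, $y_k=2y_{k-1}-2x_{k+1}$ for $1\le k\le d$, and $\psi=y_0-\sum_{k=1}^d4^{-k}y_k$. Put $g_w=\psi-2wx_1+w^2-\eta^2/2$ and
$$F_1=0,\qquad F_{k+1}=x_{k+1}-2y_{k-1}+1\quad(1\le k\le d),\qquad F_n=x_n+g_w.$$
Each $M(w)$ is lower triangular with diagonal $(0,1,\dots,1)$. If $z_i(M(w)^Tz)_i\le0$ for all $i$, then $z_n=\dots=z_2=0$ and all these products vanish. So $M(w)$ is row sufficient.

The first $n-1$ conditions say that $t=x_1\ge0$ and $y_k=\min\{2y_{k-1},2-2y_{k-1}\}$. For $t\in[0,1]$, the value $\psi$ is then the piecewise linear interpolant of $t^2$ at the multiples of $\eta$. This is the tent map identity used by Yarotsky [16]. Thus $g_t<0$ for $t\le1$, while $g_1=-\eta(t-1)-\eta^2/2<0$ for $t>1$. A common solution would need $x_n>0$, and hence $g_w$ independent of $w$. So $S^*=\emptyset$.

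When $t$ is the midpoint of a grid interval, $g_w=(t-w)^2-\eta^2/4$. Taking $x_n=0$ then solves every scenario outside that open interval. Hence any set of fewer than $2^{n-2}$ scenarios has a common solution.

## 5. Solvability and weak error bounds.

We now complete the classification.

**Theorem 5.1.** *Formula (1.2) holds for every symmetric cone $K\subseteq\mathbb R^n$.*

*Proof.* The substitution $(x,F)\mapsto(Ax,A^{-T}F)$ shows that linearly isomorphic self-dual cones have the same Helly number. Sections 2 and 4 therefore give the two finite values.

We use the following standard facts [9, Chapters III–V]. The cone $K$ is the cone of squares of a Euclidean Jordan algebra with unit $e$, and it is self-dual for the trace inner product. A Jordan frame $c_1,\dots,c_r\in K$ is orthonormal, has sum $e$, and gives the orthogonal Peirce decomposition $\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}E_{ij}$. If all $E_{ij}$ vanish, $K$ is an orthant. If $r=2$, it is a second-order cone. Finally, with $c=c_1+c_2$ and $W=\mathbb R(c_1-c_2)\oplus E_{12}$,
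$$\{x\in K:\langle x,e-c\rangle=0\}=\{tc+u: u\in W,\ \|u\|\le\sqrt2\,t\}.\tag{5.1}$$

For the remaining cones we may thus assume $r\ge3$ and $E_{12}\ne0$. Then $e-c\ne0$ and $\dim W\ge2$. Consider the three scenarios
$$F(x)=e-c,\qquad F(x)=(\langle e,x\rangle-2)e,\qquad F(x)=2c-x.$$
By (5.1), the first two say that $x=c+u$ with $u\in W$ and $\|u\|^2\le2$. The third then says that $\|u\|^2=2$. So their common solution set is $c+\mathbb S$, where $\mathbb S\subseteq W$ is a sphere of positive dimension.

For $v\in\mathbb S$ and $\varepsilon>0$, the scenario
$$F(x)=(2-\varepsilon-\langle v,x\rangle)(e-c)$$
removes from $\mathbb S$ exactly the open cap $\{u:\langle v,u\rangle>2-\varepsilon\}$. Given $k$, choose $\varepsilon$ so small that no $k$ such caps cover $\mathbb S$. By compactness, finitely many do cover it. Together with the first three scenarios they form a finite unsolvable family in which any $k$ scenarios have a common solution. Hence $h(K)=\infty$. $\square$

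Following [17, Definition 5.1], we say that (1.1) satisfies the *semi-infinite $R_0$ condition* if the problem obtained by setting every $q(w)=0$ has only the zero solution. The next theorem needs neither compactness of $\Omega$ nor continuity of the data.

**Theorem 5.2.** *Consider (1.1) with $K=\mathbb R^n_+$ or $K=\mathcal L^n$, and with $\Omega$ arbitrary. Put $h=h(K)$.*

*(a) Under the semi-infinite $R_0$ condition, $S^*\ne\emptyset$ if and only if $S(\Omega')\ne\emptyset$ for every $\Omega'\subseteq\Omega$ with $|\Omega'|\le h$.*

*(b) Without further assumptions,*
$$\operatorname{dist}(x,S^*)=\sup_{\Omega'\subseteq\Omega,\ |\Omega'|\le h}\operatorname{dist}(x,S(\Omega'))\qquad\text{for all }x\in\mathbb R^n.\tag{5.2}$$

*Both statements fail with $h-1$ in place of $h$. Over a symmetric cone not isomorphic to one of these, both fail for every finite $h$.*

*Proof.* (a) Only sufficiency needs proof. Let $\Delta=\{(x,t)\in K\times\mathbb R_+:\|x\|+t=1\}$. Let $\Delta_w$ be the closed subset on which $M(w)x+tq(w)$ lies in $K$ and is orthogonal to $x$. By Theorem 5.1 every finite subfamily is solvable, so the sets $\Delta_w$ have the finite intersection property. By compactness they share a point $(x,t)$. The $R_0$ condition gives $t>0$, and then $x/t\in S^*$.

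(b) The inequality $\ge$ is clear. Suppose the right side is less than a real number $t$, and let $C$ be the closed ball of radius $t$ about $x$. Any $h$ scenarios have a common solution in $C$. By Theorem 2.1 or Theorem 4.2, so does every finite subfamily. Compactness gives $C\cap S^*\ne\emptyset$.

Finally, Examples 2.2, 4.3 and 4.4 and the families in the proof of Theorem 5.1 all satisfy the semi-infinite $R_0$ condition, as one sees by deleting the constant terms. They violate (a) for the stated numbers of scenarios. They also make the left side of (5.2) infinite and the right side finite. $\square$

A weak error bound in the sense of [17] is an upper bound on $\sup_w\operatorname{dist}(x,S(w))$ in terms of a residual, and it need not imply an error bound for $S^*$. By (5.2), for these two cones the gap closes once single scenarios are replaced by groups of $h(K)$ scenarios. A bound valid for all such groups holds for $S^*$, with the same residual and the same constant.

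**Example 5.3.** The $R_0$ condition cannot be dropped from (a). Let $K=\mathbb R^2_+$, $\Omega=[0,1]$ and $F(x,w)=(0,\ w^2x_1-w)^T$. Every finite subfamily is solved by $(t,0)$ for large $t$. A common solution would need $x_1\ge1/w$ for all $w\in(0,1]$.

## 6. Conclusions.

We have determined, for every symmetric cone and in every dimension, how many scenarios are needed to certify that a finite family of linear complementarity problems has no common solution. A bound exists only for the second-order cone and the orthant. For these cones it gives a solvability criterion for semi-infinite problems under the $R_0$ condition, and an exact formula for the distance to the solution set.

These results bound the size of a certificate and do not address the cost of finding one. They also leave three questions open. (a) Which nonsymmetric cones have a finite Helly number? (b) What is the exact number over the orthant for row sufficient matrices? (c) Over the semidefinite cone, with normalized data, how small a residual can be guaranteed when any $k$ scenarios have a common solution in the unit ball?

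## REFERENCES

[1] N. Amenta, J. A. De Loera and P. Soberón, *Helly's theorem: new variations and applications*, arXiv:1508.07606.

[2] G. Averkov and R. Weismantel, *Transversal numbers over subsets of linear spaces*, Adv. Geom., **12** (2012), 19–28.

[3] D. E. Bell, *A theorem concerning the integer lattice*, Stud. Appl. Math., **56** (1977), 187–188.

[4] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res., **30** (2005), 1022–1038.

[5] R. W. Cottle, J.-S. Pang and R. E. Stone, "The Linear Complementarity Problem," Academic Press, 1992.

[6] M. Deza and P. Frankl, *A Helly type theorem for hypersurfaces*, J. Combin. Theory Ser. A, **45** (1987), 27–30.

[7] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geom., **3** (1973), 71–85.

[8] H. Fang, X. Chen and M. Fukushima, *Stochastic $R_0$ matrix linear complementarity problems*, SIAM J. Optim., **18** (2007), 482–506.

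[9] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, 1994.

[10] A. Hirschowitz, *La méthode d'Horace pour l'interpolation à plusieurs variables*, Manuscripta Math., **50** (1985), 337–388.

[11] A. J. Hoffman, *Binding constraints and Helly numbers*, Ann. New York Acad. Sci., **319** (1979), 284–288.

[12] T. S. Motzkin, *A proof of Hilbert's Nullstellensatz*, Math. Z., **63** (1955), 341–344.

[13] A. Polyanskii, *Helly-type theorem for eigenvectors*, preprint, 2016.

[14] H. E. Scarf, *An observation on the structure of production sets with indivisibilities*, Proc. Nat. Acad. Sci. U.S.A., **74** (1977), 3637–3641.

[15] Y. Xie and U. V. Shanbhag, *On robust solutions to uncertain linear complementarity problems and their variants*, arXiv:1503.03490.

[16] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, **94** (2017), 103–114.

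[17] J. Zhou, N. Xiu and J.-S. Chen, *Solution properties and error bounds for semi-infinite complementarity problems*, J. Ind. Manag. Optim., **9** (2013), 99–115.
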